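# Model selection with many experts: the price of double robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

When true labels are missing, a binary classifier can be chosen by its average disagreement with $d$ noisy experts. Izbicki and Stern justified this rule under either of two assumptions. If the experts' errors are uncorrelated with the classifiers' errors, it is consistent. If they are uncorrelated with each other, its limiting regret is $O(d^{-1/2})$. Can another rule keep the first guarantee and improve the second? We show that none can in the worst case, for any class of finite VC dimension at least two, even with mutually independent experts. When the average expert beats chance by a known margin, we find the exact trade-off between the two guarantees for large $d$ and large samples. Under the same margin, suppose that the first assumption is extended to $k$ moments and the second to $\ell$-wise independence. For fixed $k$ and $\ell$, the best limiting regret under "one or the other" has order $d^{-q/2}$, where $q=\min(\lceil k/2\rceil,2\lfloor\ell/2\rfloor)$. A polynomial score fitted by linear programming attains this order. Under the original assumptions and the margin, $O(\sqrt d)$ true labels do not improve the order $d^{-1/2}$, even if chosen adaptively.

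## 1 Introduction

Classifiers are often compared on a test set labeled by several imperfect experts. Some assumption about the experts' errors is then needed, and two kinds are common. The first says that experts and classifiers make unrelated mistakes, as in Lam and Stork (2003). It permits experts who copy one another. The second says that different experts make unrelated mistakes. It permits classifiers that fail on the same units as the experts. Neither is easy to verify without true labels.

Izbicki and Stern (2013) showed that a single score, the average disagreement with the experts, has guarantees under both. Borrowing a term from missing data (Bang and Robins, 2005), we call this double robustness. Their second guarantee has a bias of order $d^{-1/2}$, which looks easy to improve. Scoring against majority vote reduces it to $O(1/d)$ by Chebyshev's inequality, and to an exponentially small quantity for independent experts. We prove that every such improvement gives up consistency under the first assumption, and we determine how much it gives up.

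Much of the later literature compares separate labels with aggregated ones. Wei et al. (2022) compare upper bounds for the two under class-dependent noise. Cheng, Asi and Duchi (2022) find that separate labels are more efficient in a well-specified model, while majority vote is more robust to misspecification. Dorner and Hardt (2024) compare two classifiers under a labeling budget. Lower bounds for all procedures are known within a single noise model, such as independent experts (Gao, Lu and Zhou, 2016) or instance-dependent noise (Zhu et al., 2024). Maia Polo et al. (2024) bound a classifier's risk given a fitted label model. We know of no earlier lower bound for a rule that must work under both of the assumptions above, or of a rule shown to be optimal for that task.

Several of our tools are borrowed. Pairing polynomial approximation with moment matching is standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and for $k$-wise independence (Benjamini, Gurel-Gurevich and Peled, 2012). Our two-point inequality is in the spirit of Brown and Low (1996). The polynomials $\phi_q$ below come from Newton–Schulz type iterations (Björck and Bowie, 1971). Flattening a score to remove bias resembles higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018).

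Section 2 states the results. Section 3 describes the rules that attain them, and Section 4 gives the examples behind the lower bounds. The proofs are in the Appendix.

## 2 Model Selection

A unit has features $X$, a hidden label $Z\in\{-1,1\}$ and votes $Y\in\{-1,1\}^d$. Put $V_j=Y_jZ$, so that $V_j=1$ when expert $j$ is right. Bars denote averages over experts, and
$$m=E\bar V=1-2\bar\epsilon,$$
where $\bar\epsilon$ is the average error rate. We observe $(X,Y)$ on $n$ i.i.d. test units and write $\hat E$ for the sample mean.

The candidates form a class $\Lambda$ of classifiers with VC dimension $v$. Throughout, $2\le v\le n$, and the usual measurability conditions are assumed. A *rule* is any possibly randomized choice $\hat f\in\Lambda$ based on the data. With $R(f)=P(f(X)\ne Z)$, its regret is
$$\mathrm{Reg}(\hat f,P)=E\,R(\hat f)-\inf_{f\in\Lambda}R(f).$$
For a set of laws, $\mathrm{Reg}$ denotes the supremum over that set. A rule is *consistent* at $P$ if its regret tends to zero as $n\to\infty$.

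For an odd function $\psi$, define the score
$$\hat S_\psi(f)=\tfrac12\left(1-\hat E[f(X)\psi(\bar Y)]\right).$$
The choice $\psi(y)=y$ gives the score $\hat S$ of Izbicki and Stern. The choice $\psi=\operatorname{sgn}$, with $\operatorname{sgn}0=0$, gives the disagreement $\hat M$ with majority vote.

**Assumption 1.** $m\ge\gamma$, for a known $\gamma\in(0,1)$.

**Assumption 2 (order $k$).** $\operatorname{Cov}\big(\bar V^i,\,I(f(X)\ne Z)\big)=0$ for all $1\le i\le k$ and $f\in\Lambda$.

**Assumption 3 (order $\ell$).** Any $\ell$ of the variables $V_1,\dots,V_d$ are independent.

Let $\mathcal A_k$ be the set of laws satisfying Assumptions 1 and 2. Let $\mathcal B_\ell$ be the set satisfying Assumptions 1 and 3. The two alternatives of Izbicki and Stern are $k=1$ and $\ell=2$. Assumption 2 holds, for instance, if the errors of every $k$ experts are jointly independent of $(X,Z)$. Below, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change from line to line.

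Izbicki and Stern require only $m>0$, with no margin. In that setting their rule is exactly minimax among consistent rules, for every $d$ and every law of the errors.

**Theorem 1.** *Let $Q$ be a law of $V$ with $m>0$, and let $\mathcal C(Q)$ be the set of laws under which $V\sim Q$. Put $\beta^*(Q)=\min_{\tau\in\mathbb R}E_Q|1-\tau\bar V|$.*

*(a) The minimizer of $\hat S$ satisfies $\limsup_n\mathrm{Reg}(\hat f,\mathcal C(Q))\le\beta^*(Q)$.*

*(b) Suppose that a rule is consistent whenever $m>0$ and $V$ is independent of $(X,Z)$. Then*
$$\sup_{P\in\mathcal C(Q)}\liminf_n\mathrm{Reg}(\hat f,P)\ge\beta^*(Q).$$

The proof of (b) uses experts who are barely better than chance. Assumption 1 excludes them, but the obstruction remains.

**Theorem 2.** *Let $1\le k\le d$, $2\le\ell\le d$ and $q=\min(\lceil k/2\rceil,2\lfloor\ell/2\rfloor)$. Then*
$$c\sqrt{\frac vn}+\Big(\frac{cq}d\Big)^{q/2}\le\inf_{\hat f}\mathrm{Reg}(\hat f,\mathcal A_k\cup\mathcal B_\ell)\le C^q\sqrt{\frac vn}+\Big(\frac{Cq}d\Big)^{q/2}.$$
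*The rule $\hat f_q$ of Section 3 attains the upper bound, and its regret on $\mathcal A_k$ is at most $C^q\sqrt{v/n}$. Every rule that is consistent on $\mathcal A_k$ has limiting regret at least $(cq/d)^{q/2}$ at some law in $\mathcal B_\ell$.*

**Table 1.** Order of the best limiting regret on $\mathcal A_k\cup\mathcal B_\ell$.

| | $\ell=2,3$ | $\ell=4,5$ | $\ell=d$ |
|---|---|---|---|
| $k=1,2$ | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $k=3,4$ | $d^{-1}$ | $d^{-1}$ | $d^{-1}$ |
| $k=5,6$ | $d^{-1}$ | $d^{-3/2}$ | $d^{-3/2}$ |
| $k=9,10$ | $d^{-1}$ | $d^{-2}$ | $d^{-5/2}$ |

The limiting regret can be made zero on $\mathcal A_k$ alone, and exponentially small on $\mathcal B_d$ alone. The last column is therefore entirely the cost of not knowing which assumption holds.

Next we find the sharp constants. Let $N$ be standard normal, and let $e_r$ be the minimum of $E|\Pi(N)|$ over monic polynomials $\Pi$ of degree $r$.

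**Theorem 3.** *Fix $\gamma$ and an odd $k=2r-1$, and consider either of the cases*

*(i) $k=1$, $\ell=2$ and $K=1$;*

*(ii) $\ell=d$ and $K=2^{-r}\binom{2r}r e_r$.*

*Put*
$$G_d=K\left(\frac{1-\gamma^2}{\gamma^2d}\right)^{r/2},$$
*and let $d\to\infty$ with $\sqrt{v/n}=o(G_d)$. For $a,b\ge0$, there are rules with*
$$\mathrm{Reg}(\hat f,\mathcal A_k)\le(a+o(1))G_d\quad\text{and}\quad\mathrm{Reg}(\hat f,\mathcal B_\ell)\le(b+o(1))G_d$$
*if and only if $\sqrt a+\sqrt b\ge1$. The rule $\hat f_r$ attains $(a,b)=(0,1)$.*

The rule $\hat f_1$ is the minimizer of $\hat S$. So for $k=1$ the original rule lies on the optimal curve, including its constant. The minimax regret on the union is asymptotic to $G_d/4$, and is attained by giving up consistency.

Theorem 3 also corrects a constant. Theorem 2 in the arXiv version of Izbicki and Stern bounds the bias of $\hat S$ by $1/(4\sqrt d)$, whereas their Lemma 2 gives $1/(2\sqrt d)$. A bias bound $B/\sqrt d$ implies limiting regret at most $2B/(\gamma\sqrt d)$ on $\mathcal B_2$. Case (i) with $\gamma\downarrow0$ therefore forces $B\ge1/2$.

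Finally, one might buy a few true labels to learn which assumption to trust.

**Theorem 4.** *Let $d\ge2$ and $0\le g\le\min(d,n)$. Allow a rule to request the true labels of $g$ test units, chosen adaptively. Up to factors depending only on $\gamma$, the minimax regret on $\mathcal A_1\cup\mathcal B_2$ is*
$$\sqrt{\frac vn}+\frac1{g+\sqrt d}.$$
*The same holds with $\mathcal B_d$ in place of $\mathcal B_2$.*

Thus the first $\sqrt d$ true labels do not change the order. From there until $g=d$, the second term decreases as $1/g$.

## 3 Score Description and Fitting

The idea is to approximate majority vote by a polynomial whose degree is low enough for Assumption 2 to apply. Let $\Psi$ be the set of odd polynomials of degree at most $2q-1$ whose absolute coefficients sum to at most $L=(2/\gamma)^{2q}$. Define
$$\hat\kappa(\psi)=\max_{1\le\tau\le1/\gamma}\left\{\gamma\tau-\hat E|\psi(\bar Y)-\tau\bar Y|\right\}.$$
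The rule $\hat f_q$ has two steps.

1. **(Fitting step)** Choose $\hat\psi\in\Psi$ to minimize $\hat E|\psi(\bar Y)-\operatorname{sgn}\bar Y|$ subject to $\hat\kappa(\psi)\ge\gamma/2$.
2. **(Selection step)** Choose $\hat f_q$ to minimize $\hat S_{\hat\psi}$.

The first step is a linear program in $(\psi,\tau)$, and $\psi(y)=y$ is feasible. The constraint makes the score increase with the risk under Assumption 2.

For $q=1$, a nonpositive multiple of $y$ fits worse than $y$ itself, unless every $\bar Y_i$ is zero and all scores tie. Hence $\hat f_1$ minimizes $\hat S$.

**The trade-off rule.** For Theorem 3, take $q=r$, let $\tilde f$ minimize $\hat M$, and put
$$u=\frac{\hat S_{\hat\psi}(\tilde f)-\hat S_{\hat\psi}(\hat f_r)}{\hat\kappa(\hat\psi)}\ge0.$$
Output $\tilde f$ with probability $\theta=\min(1,aG_d/u)$, and output $\hat f_r$ otherwise. We set $\theta=0$ if $a=0$, and $\theta=1$ if $u=0<a$.

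**The rule with true labels.** For Theorem 4, use $\hat f_1$ if $g\le\sqrt d$. Otherwise request the first $g$ labels, and let $J$ count those units with $\bar V\le0$. Then minimize $\hat S$ among the classifiers with $\hat M(f)\le\hat M(\tilde f)+8J/g$.

## 4 Examples

### 4.1 Three experts

Take three independent experts, each wrong with probability $1/4$. Then $\bar V$ equals $1,\frac13,-\frac13,-1$ with probabilities $\frac{27}{64},\frac{27}{64},\frac9{64},\frac1{64}$. The minimum defining $\beta^*(Q)$ occurs at $\tau=1$ and equals $1/2$.

By Theorem 1, every rule with the consistency property in (b) has worst-case limiting regret at least $1/2$ for these experts. Majority vote has limiting regret at most $2P(\bar V<0)=5/16$, so it cannot have that property.

### 4.2 Two populations with the same votes

Choose two points $x_+,x_-$ shattered by $\Lambda$. Let $V\sim Q$, and let $W,W'$ be signs whose law may depend on $V$. Let $F$ be a fair sign independent of $(V,W,W')$. Set
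$$X=x_F,\qquad Z=FW,\qquad Z'=FW',\qquad Y=ZV.$$
Write $P$ for the law of $(X,Y,Z)$ and $P'$ for the law of $(X,Y,Z')$. Without true labels, the two produce identical data. Under $P$, the error vector has law $Q$ and is independent of $Z$.

We will choose $W$ and $W'$ so that the two laws prefer opposite classifiers. Under $P'$, the errors of any $k$ experts will be independent of $(X,Z')$. The lower bounds in Theorems 2–4 therefore hold even under this stronger form of Assumption 2.

## 5 Conclusions and Future Work

The bias $d^{-1/2}$ of the average disagreement score is unavoidable for a rule that is consistent under the first assumption of Izbicki and Stern. More independence among the experts does not change its order. Given a margin, extending the first assumption to three moments does, and a cubic score then attains $1/d$.

Some questions remain. We have sharp constants only in the two cases of Theorem 3, and in particular not for even $k$. For growing $q$, the sampling terms in Theorem 2 differ by a factor $C^q$. Theorem 4 does not cover higher $k$ or $g>d$. Finally, these are worst-case results, and a given data set may allow better selection.

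## References

- Bang, H. and Robins, J. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.
- Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
- Björck, Å. and Bowie, C. (1971). An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.* 8.
- Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Cheng, C., Asi, H. and Duchi, J. (2022). How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.
- Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.
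- Dorner, F. and Hardt, M. (2024). Don't label twice: quantity beats quality when comparing binary classifiers on a budget. arXiv:2402.02249.
- Gao, C., Lu, Y. and Zhou, D. (2016). Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696.
- Izbicki, R. and Stern, R. B. (2013). Learning with many experts: model selection and sparsity. *Stat. Anal. Data Min.* 6; arXiv:1405.3292.
- Lam, C. and Stork, D. (2003). Evaluating classifiers by means of test data with noisy labels. *IJCAI*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Maia Polo, F., Maity, S., Yurochkin, M., Banerjee, M. and Sun, Y. (2024). Weak supervision performance evaluation via partial identification. arXiv:2312.04601.
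- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wei, J., Zhu, Z., Luo, T., Amid, E., Kumar, A. and Liu, Y. (2022). To aggregate or not? Learning with separate noisy labels. arXiv:2206.07181.
- Zhu, Y., Zhang, J., Gangrade, A. and Scott, C. (2024). Label noise: ignorance is bliss. arXiv:2411.00079.

# Appendix

## A Proofs of the Upper Bounds

We first relate scores to risks. We then compare the fitted polynomial with an arbitrary fixed one, and finally choose that fixed polynomial.

Let $S_\psi=E\hat S_\psi$ for fixed $\psi$, and write
$$\beta(\psi)=E|1-\psi(\bar V)|,\qquad p=P(\bar V\le0),\qquad\sigma^2=\operatorname{Var}\bar V.$$
For odd $\psi$ we have $f(X)\psi(\bar Y)=f(X)Z\,\psi(\bar V)$. Hence
$$|S_\psi(f)-R(f)|\le\beta(\psi)/2,\qquad\beta(\operatorname{sgn})\le2p.\tag{1}$$
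Under Assumption 2, every odd polynomial $\psi$ of degree at most $k$ satisfies
$$S_\psi(f)-S_\psi(f')=E[\psi(\bar V)]\,\big(R(f)-R(f')\big).\tag{2}$$

Let $\eta$ be the supremum of $|(\hat E-E)h|$ over the functions
$$f(X)\psi(\bar Y),\quad f(X)\operatorname{sgn}\bar Y,\quad|\psi(\bar Y)-\operatorname{sgn}\bar Y|,\quad|\psi(\bar Y)-\tau\bar Y|,$$
with $f\in\Lambda$, $\psi\in\Psi$ and $\tau\in[1,1/\gamma]$. A class of VC dimension $v$ has Rademacher complexity $O(\sqrt{v/n})$ (van der Vaart and Wellner, 1996). Apply symmetrization and contraction, and expand $\psi$ into its $q$ monomials, each bounded by one. This gives, for every law,
$$E\eta\le C^q\sqrt{v/n}.\tag{3}$$
By (1), for all $f,f'\in\Lambda$,
$$\big|R(f)-R(f')-\hat M(f)+\hat M(f')\big|\le2p+\eta.\tag{4}$$
Oddness also gives $|\psi(\bar Y)-\tau\bar Y|=|\psi(\bar V)-\tau\bar V|$. So under Assumption 1, every $\psi\in\Psi$ satisfies
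$$E\psi(\bar V)\ge\hat\kappa(\psi)-\eta.\tag{5}$$

**Lemma 1.** *(a) If $P\in\mathcal A_k$ and $2q-1\le k$, then $R(\hat f_q)-\inf R\le4\eta/\gamma$.*

*(b) Suppose that $m\ge\gamma$ and that $\psi^*\in\Psi$ satisfies $\beta(\psi^*)+\sigma/\gamma\le\gamma/4$. On the event $\eta\le\gamma/4$,*
$$\hat\beta:=\hat E|\hat\psi(\bar Y)-\operatorname{sgn}\bar Y|\le\beta(\psi^*)+2p+\eta.$$
*Moreover, on the whole sample space, $R(\hat f_q)-\inf R\le\beta(\psi^*)+4p+4\eta/\gamma$.*

*Proof.* Both risk bounds are trivial if $\eta>\gamma/4$, so assume otherwise.

(a) By (5), the slope in (2) is at least $\gamma/4$ for $\hat\psi$. Also $S_{\hat\psi}(\hat f_q)-S_{\hat\psi}(f)\le\eta$ for every $f$.

(b) Taking $\tau=1/m$ gives
$$\hat\kappa(\psi^*)\ge\gamma/m-\beta(\psi^*)-\sigma/m-\eta\ge\gamma/2,$$
so $\psi^*$ is feasible. Its objective value is at most $\beta(\psi^*)+\beta(\operatorname{sgn})+\eta$, which bounds $\hat\beta$. Since $|\hat M-\hat S_{\hat\psi}|\le\hat\beta/2$, we have $\hat M(\hat f_q)-\hat M(f)\le\hat\beta$ for every $f$. Now use (4). ∎

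Define the odd polynomial
$$\phi_q(z)=2q\,4^{-q}\binom{2q}q\int_0^z(1-x^2)^{q-1}dx.$$
The beta integral gives $\phi_q(1)=1$. Substituting $x=z+s(1-z)$ in the integral from $z$ to $1$ gives
$$1-\phi_q(z)=(1-z)^q\chi_q(z),\tag{6}$$
where
$$\chi_q(z)=2q\,4^{-q}\binom{2q}q\int_0^1(1-s)^{q-1}\big(1+z+s(1-z)\big)^{q-1}ds.$$
Thus $\chi_q(1)=2^{-q}\binom{2q}q$, and $|\chi_q(z)|\le(2/\gamma)^{q-1}$ for $|z|\le1/\gamma$. For $m\ge\gamma$, the absolute coefficients of $y\mapsto\phi_q(y/m)$ sum to at most $q\gamma^{-1}(2/\gamma^2)^{q-1}\le L/4$.

**Proof of Theorem 1(a).** For $\tau\le0$ we have $E_Q|1-\tau\bar V|\ge1$, while $\tau=1$ gives $1-m<1$. So a minimizing $\tau$ is positive, and minimizing $\hat S$ is the same as minimizing $\hat S_{\tau y}$. Apply (1) and the uniform law of large numbers for VC classes. ∎

**Proof of the upper bound in Theorem 2.** On $\mathcal A_k$, use Lemma 1(a) and (3).

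On $\mathcal B_\ell$, the even number $2\lceil q/2\rceil$ is at most $\ell$. The central moment of $\bar V$ of that order is therefore the same as for independent experts with the same accuracies. Hoeffding's inequality gives $E|\bar V-m|^q\le(Cq/d)^{q/2}$.

Take $\psi^*(y)=\phi_q(y/m)$. By (6) and Markov's inequality, $\beta(\psi^*)+4p\le(Cq/d)^{q/2}$. Also $\sigma\le d^{-1/2}$. If $d/q$ exceeds a large enough constant, Lemma 1(b) applies and gives the bound. Otherwise the bound exceeds one after enlarging $C$. ∎

**Lemma 2.** *In both cases of Theorem 3, uniformly over $\mathcal B_\ell$, we have $p=o(G_d)$ and there is $\psi^*\in\Psi$ with $(m/\gamma)\beta(\psi^*)\le(1+o(1))G_d$.*

*Proof.* In both cases $\sigma^2=d^{-2}\sum_j(1-(EV_j)^2)\le(1-m^2)/d$.

In case (i), take $\psi^*(y)=y/m$. Then $(m/\gamma)\beta(\psi^*)\le\sigma/\gamma\le G_d$, and $p\le1/(\gamma^2d)$.

In case (ii), $p\le e^{-d\gamma^2/2}$. Let $\Pi(x)=\sum_{i\le r}\omega_ix^i$, with $\omega_r=1$, attain $e_r$. Put $\rho=\sigma/m$ and
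$$\psi^*(y)=\phi_r(y/m)-\chi_r(1)\,\frac ym\sum_{i<r}\omega_i\rho^{r-i}\Big(\frac{m^2-y^2}{2m^2}\Big)^i.$$
The correction has coefficients $O(d^{-1/2})$, so $\psi^*\in\Psi$ for large $d$. With $D=1-\bar V/m$, equation (6) gives
$$1-\psi^*(\bar V)=D^r\chi_r(1-D)+\chi_r(1)(1-D)\sum_{i<r}\omega_i\rho^{r-i}(D-D^2/2)^i.$$
All moments of $\sqrt d\,D$ are bounded. So this equals $\chi_r(1)\sum_{i\le r}\omega_i\rho^{r-i}D^i$, up to an error $O(d^{-(r+1)/2})$ in $L^1$.

Take any sequence of laws, and pass to a subsequence along which $m\to m_0$ and $\sqrt d\,\rho\to\rho_0$. Then $\sqrt d\,D$ converges in law to $\rho_0N$. This follows from Lindeberg's theorem if $\rho_0>0$, and from Chebyshev's inequality if $\rho_0=0$. By uniform integrability, $d^{r/2}\beta(\psi^*)\to K\rho_0^r$. Finally,
$$(m_0/\gamma)\rho_0^r\le\gamma^{-1}m_0^{1-r}(1-m_0^2)^{r/2}\le\gamma^{-r}(1-\gamma^2)^{r/2}.\qquad∎$$

**Proof of sufficiency in Theorem 3.** Write $\hat\kappa=\hat\kappa(\hat\psi)\ge\gamma/2$. Here constants may depend on $r$, and $E\eta=o(G_d)$ by (3).

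Let $P\in\mathcal A_k$, and put $\delta=R(\tilde f)-R(\hat f_r)\le1$. If $\delta>0$, then (2) and (5) give $\hat\kappa\delta\le\hat\kappa u+2\eta$. Hence $\delta\le u+4\eta/\gamma$ in all cases. Since $\theta u\le aG_d$, Lemma 1(a) bounds the regret by $aG_d+8E\eta/\gamma$.

Let $P\in\mathcal B_\ell$. The event $\eta>\gamma/4$ contributes at most $4E\eta/\gamma$, so we work on its complement. Put $u'=\hat M(\hat f_r)-\hat M(\tilde f)\ge0$. Then
$$\hat\kappa u+u'=\tfrac12\hat E\big[(\hat f_r-\tilde f)(X)\,(\hat\psi-\operatorname{sgn})(\bar Y)\big]\le\hat\beta.$$
Take $\psi^*$ from Lemma 2. Choosing $\tau=1/m$ and using Lemma 1(b),
$$\hat\kappa\ge\gamma/m-\hat\beta-(\sigma/m+2p+\eta)\ge\gamma/m-o(1)-2\eta.$$
Since also $\hat\kappa\ge\gamma/2$, we get $1/\min(1,\hat\kappa)\le m/\gamma+o(1)+C\eta$. Therefore
$$H:=u+u'\le\frac{\hat\beta}{\min(1,\hat\kappa)}\le(1+o(1))G_d+C\eta.$$

By (4), the excess risk averaged over the coin is at most $(1-\theta)(H-u)+2p+\eta$. The arithmetic–geometric mean inequality gives
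$$(1-\theta)(H-u)\le\big(\sqrt H-\sqrt{aG_d}\big)_+^2.$$
The right side is nondecreasing and 1-Lipschitz in $H$. So the regret is at most $\big((1-\sqrt a)_+^2+o(1)\big)G_d$. ∎

**Proof of the upper bound in Theorem 4.** For $g\le\sqrt d$, use Theorem 2. Otherwise take $q=1$ in the definition of $\eta$, and note that $J\sim\mathrm{Bin}(g,p)$. By (4), the excess risk is always at most $8J/g+2p+\eta$. On $\mathcal B_2$ this has mean $10p+E\eta$, and $p\le1/(\gamma^2d)\le1/(\gamma^2g)$.

On $\mathcal A_1$, suppose first that $8J/g\ge2p+\eta$. By (4), every $f$ with $R(f)\le R(\tilde f)$ satisfies the constraint. Then (2) bounds the excess risk by $\eta/\gamma$.

Otherwise the excess risk is at most $4p+2\eta$, and either $\eta\ge2p$ or $J<gp/2$. The latter event has probability at most $e^{-gp/8}$, by Chernoff's bound. So the regret is at most $CE\eta+4pe^{-gp/8}\le CE\eta+12/g$. ∎

## B Proofs of the Lower Bounds

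We use the construction of Section 4.2. Write $V_A=\prod_{j\in A}V_j$, and let $Q_z$ be the law of independent signs with common mean $z$.

Put $\pi_f=P(f(X)=F)$. Both $\pi_f=0$ and $\pi_f=1$ occur in $\Lambda$. Under $P$ we have $R(f)=\frac12-(\pi_f-\frac12)EW$, and under $P'$ the same holds with $W'$. Suppose that $EW'=-t<0$. A rule that sees no true labels has the same $\pi=E\pi_{\hat f}$ under both laws, and
$$\mathrm{Reg}(\hat f,P')=\pi t,\qquad\mathrm{Reg}(\hat f,P)\ge(1-\pi)EW.\tag{7}$$

We use three standard facts.

- **Duality.** For a linear space $\mathcal H$ of functions on $\{-1,1\}^d$,
$$\min_{\psi\in\mathcal H}E_Q|1-\psi|=\max\{E_Qh:\ |h|\le1,\ E_Q[h\psi]=0\text{ for all }\psi\in\mathcal H\}.\tag{8}$$
- **Hypercontractivity.** For $|m|<1$, a multilinear polynomial $\varphi$ of degree at most $j$ satisfies $\|\varphi\|_{L^2(Q_m)}\le C_m^j\|\varphi\|_{L^1(Q_m)}$, where $C_m$ depends only on $m$ (O'Donnell, 2014, Chapter 10).
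- **The sampling term.** Even with true labels, the minimax regret is at least $c\sqrt{v/n}$ for $2\le v\le n$ (Devroye, Györfi and Lugosi, 1996, Chapter 14). Perfect experts satisfy all our assumptions, so this gives the term $\sqrt{v/n}$ in Theorems 2 and 4.

**Proof of Theorem 1(b).** By (8), there is $h$ with $|h|\le1$, $E_Q[h\bar V]=0$ and $E_Qh=\beta^*(Q)$. For $0<\delta<1$, set
$$E[W\mid V]=(1-\delta)h(V)-\delta,\qquad W'=-1.$$
Under $P'$ the error vector is $-WV$. It is independent of $(X,Z')$, which is a function of $F$. Its average has mean $\delta m>0$. Consistency at $P'$ and (7) force $\pi\to0$. So the limiting regret at $P$ is at least $(1-\delta)\beta^*(Q)-\delta$. Let $\delta\downarrow0$. ∎

The next lemma preserves a margin.

**Lemma 3.** *Let $E_Q\bar V=m$. Let $h_o,h_e$ be functions of $V$ such that, for all $|A|\le k$,*
$$E_Q[h_oV_A]=0\ \text{ if }|A|\text{ is odd},\qquad E_Q[h_eV_A]=0\ \text{ if }|A|\text{ is even}.$$
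*The empty set counts as even. Put $\Delta=E_Qh_o$. Let $0<t<\Delta$ and $\gamma/m\le s\le1$, and suppose that $w=h_o-st$ and $w'=h_e-t$ satisfy*
$$|w-w'|\le1-s,\qquad|w+w'|\le1+s.\tag{9}$$
*Then $W,W'$ can be chosen so that $P'\in\mathcal A_k$ and every rule without true labels satisfies*
$$\frac{\mathrm{Reg}(\hat f,P')}t+\frac{\mathrm{Reg}(\hat f,P)}{\Delta-t}\ge1.\tag{10}$$

*Proof.* For signs $x,x'$, set
$$P(W=x,W'=x'\mid V)=\tfrac14(1+xw+x'w'+xx's).$$
These numbers are nonnegative by (9). Given $V$, the means of $W$, $W'$ and $WW'$ are $w$, $w'$ and $s$. In particular, $EW'=-t$ and $EW\ge\Delta-t$, so (7) gives (10).

Under $P'$ the error vector is $V'=WW'V$, and $E\bar V'=sm\ge\gamma$. Let $|A|\le k$. If $|A|$ is even, then $V'_A=V_A$ and
$$E[V'_AW']=E[V_Aw']=-tEV_A=EV'_A\,EW'.$$
If $|A|$ is odd, then $V'_A=WW'V_A$ and $EV'_A=sEV_A$, so
$$E[V'_AW']=E[V_Aw]=-stEV_A=EV'_A\,EW'.$$
Products of coordinates span all functions of a sign vector. Hence any $k$ coordinates of $V'$ are jointly independent of $W'$. Since $F$ is independent of $(V',W')$, they are also independent of $(X,Z')$. Expanding $(\bar V')^i$ for $i\le k$ gives Assumption 2. ∎

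Let $\mathcal E_k(Q)$ be the value of (8) when $\mathcal H$ is spanned by the $V_A$ with $|A|$ odd and at most $k$. Note that $\mathcal E_k(Q)\le1$.

**Lemma 4.** *Let $m=(1+\gamma)/2$, $1\le k\le d$ and $2\le\ell\le d$.*

*(a) With $r=\lceil k/2\rceil$, we have $\mathcal E_k(Q_m)\ge(cr/d)^{r/2}$.*

*(b) With $q=2\lfloor\ell/2\rfloor$, some $\ell$-wise independent $Q$ with all means equal to $m$ has $\mathcal E_k(Q)\ge(cq/d)^{q/2}$.*

*Proof.* Let $\varphi$ be multilinear of degree at most $j'$. Expand it in the orthonormal basis of $L^2(Q_m)$:
$$\varphi=\sum_A\varphi_A\prod_{i\in A}\frac{V_i-m}{\sqrt{1-m^2}}.$$
Then
$$\Phi(z):=E_{Q_z}\varphi=\sum_i\alpha_i(z-m)^i,\qquad\alpha_i=(1-m^2)^{-i/2}\sum_{|A|=i}\varphi_A.$$
Use the Cauchy–Schwarz inequality, hypercontractivity and $\sum_{i\le j}\binom di\le(ed/j)^j$. For $1\le j\le j'\le d$, they give
$$\sum_{i\le j}|\alpha_i|m^i\le C^{j'}(d/j)^{j/2}\,E_{Q_m}|\varphi|.\tag{11}$$

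(a) Take $\varphi=1-\psi$ with $\psi\in\mathcal H$. Then $1-\Phi$ is an odd polynomial of degree at most $2r-1$. The rational function $(1-\Phi(z))/(z^2-m^2)^{r+1}$ is odd, so its residues at $m$ and $-m$ are equal. It is $O(|z|^{-3})$ at infinity, so they sum to zero. Both therefore vanish.

Compute the residue at $m$ using
$$(z+m)^{-r-1}=\sum_{i\ge0}(-1)^i\binom{r+i}r(2m)^{-r-1-i}(z-m)^i.$$
This gives
$$\binom{2r}r=\sum_{i\le r}\alpha_i(-2m)^i\binom{2r-i}r.$$
Since $\binom{2r-i}r\le2^{-i}\binom{2r}r$, we obtain $\sum_{i\le r}|\alpha_i|m^i\ge1$. Apply (11) with $j=r$ and $j'=k\le2r$.

(b) Let $\varphi\ge0$ have degree at most $\ell$. Then $E_{Q_0}\varphi=\sum_{i\le\ell}\alpha_i(-m)^i$. If $\ell$ is odd, the inequality $\Phi(1)\ge0$ controls the top term:
$$-\alpha_\ell m^\ell\le\sum_{i\le q}|\alpha_i|m^i\Big(\frac m{1-m}\Big)^{\ell-i}.$$
For either parity, (11) with $j=q$ and $j'=\ell\le q+1$ now gives
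$$E_{Q_0}\varphi\le M\,E_{Q_m}\varphi,\qquad M=(Cd/q)^{q/2}.$$

So the functional $E_{Q_m}-M^{-1}E_{Q_0}$ is nonnegative on nonnegative polynomials of degree at most $\ell$. By Farkas' lemma, it agrees on all polynomials of degree at most $\ell$ with a nonnegative measure $\nu$ on the cube. Then $Q=\nu+Q_0/M$ is a probability law with the same $\ell$-dimensional marginals as $Q_m$. For every $\psi\in\mathcal H$,
$$E_Q|1-\psi|\ge M^{-1}E_{Q_0}(1-\psi)=1/M.\qquad∎$$

**Proof of the lower bounds in Theorem 2.** Take $Q$ from the part of Lemma 4 that corresponds to the minimum defining $q$. Then $P\in\mathcal B_\ell$. Let $h$ attain $\mathcal E_k(Q)$ in (8), and set
$$s=\gamma/m,\qquad h_o=\tfrac12(1-s)h,\qquad h_e=0,\qquad t=\Delta/2.$$
Here $\Delta=\frac12(1-s)\mathcal E_k(Q)\le\frac12(1-s)$. Both $|w-w'|$ and $|w+w'|$ are at most $1-s$, so (9) holds. By (10), the two regrets sum to at least $\Delta/2\ge(cq/d)^{q/2}$. The laws $P$ and $P'$ do not depend on $n$, so the statement about consistent rules follows as well. ∎

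**Proof of necessity in Theorem 3.** Fix $m\in(\gamma,1)$. Put
$$s=\gamma/m,\qquad\sigma^2=(1-m^2)/d,\qquad\rho=\sigma/m,\qquad\xi=(m-\bar V)/\sigma.$$

*The law of the errors.* In case (ii), take $Q=Q_m$. Then $\xi$ converges in law to $\xi_\infty=N$, with all moments bounded. Let $\Pi$ attain $e_r$. Since $\Pi(N)\ne0$ almost surely, first-order optimality gives
$$E[\operatorname{sgn}\Pi(\xi_\infty)\,\xi_\infty^i]=0\ \ (i<r),\qquad\chi_r(1)\,E[\operatorname{sgn}\Pi(\xi_\infty)\,\xi_\infty^r]=K.\tag{12}$$

In case (i), let the number of correct experts be the mean-preserving random rounding of $d(1+m)/2\pm x$, with a fair sign. Its variance is continuous in $x$ and lies in $[x^2,x^2+1/4]$. For large $d$, choose $x$ to make the variance $d(1-m^2)/4$. Given this number, choose the correct experts uniformly at random.

The resulting $Q$ is exchangeable with $\operatorname{Var}\bar V=(1-m^2)/d$, so it is pairwise independent. Also, $\xi$ is bounded and converges in law to a fair sign $\xi_\infty$. Thus (12) holds with $\Pi(x)=x$.

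*Matching moments.* Put
$$T=\frac{m^2-\bar V^2}{2m^2\rho}=\xi-\rho\xi^2/2.$$
The even polynomials in $\bar V$ of degree at most $k$ are spanned by $T^i$, $i<r$. The odd ones are spanned by $(1-\rho\xi)T^i$, $i<r$. We seek both $h_e$ and $h_o$ in the form
$$s\operatorname{sgn}\Pi(\xi)+\sum_{j<r}\zeta_j\,\xi^je^{-\xi^2},$$
with $h_e$ orthogonal to the first family and $h_o$ orthogonal to the second.

Each requirement is an $r\times r$ linear system for $\zeta$. Its matrix converges to $\big(E[\xi_\infty^{i+j}e^{-\xi_\infty^2}]\big)_{i,j<r}$, which is positive definite. Its right side tends to zero by (12), because $\operatorname{sgn}\Pi$ is continuous almost everywhere under the limit law. So both systems have solutions for large $d$. Both $h_e$ and $h_o$ are then within $o(1)$ of $s\operatorname{sgn}\Pi(\xi)$, uniformly on the cube.

By exchangeability, $E[V_A\mid\bar V]$ is the average of all products of $|A|$ distinct coordinates. By Newton's identities, this is a polynomial in $\bar V$ of degree at most $|A|$, with the parity of $|A|$. So the orthogonality conditions of Lemma 3 hold.

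*The gap.* Since $h_o$ is orthogonal to $\phi_r(\bar V/m)$, equations (6) and (12) give
$$\Delta=E\big[h_o\,(1-\phi_r(\bar V/m))\big]=\rho^rE\big[h_o\,\xi^r\chi_r(1-\rho\xi)\big]=(1+o(1))\,sK\rho^r.$$
Fix $\lambda\in(0,1)$ and put $t=\lambda\Delta$. Then $|w-w'|=o(1)$ and $|w+w'|\le2s+o(1)$. Since $s<1$, condition (9) holds for large $d$.

Apply (10), let $d\to\infty$, and then let $m\downarrow\gamma$. This yields
$$\frac a\lambda+\frac b{1-\lambda}\ge1.$$
The infimum of the left side over $\lambda$ is $(\sqrt a+\sqrt b)^2$. ∎

**Proof of the lower bound in Theorem 4.** Take $Q=Q_m$ with $m=(1+\gamma)/2$, so that $P\in\mathcal B_d$. Let $U=\operatorname{sgn}(m-\bar V)$ and $\delta=E|\bar V-m|/m$. Hypercontractivity gives $\delta\ge c/\sqrt d$. For a small $c_1>0$, set
$$\Delta=\frac{c_1}{g+\sqrt d},\quad h_e=\frac\Delta\delta(U-EU),\quad h_o=h_e+\Delta,\quad t=\frac\Delta2,\quad s=1-2\Delta.$$
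Then $Eh_e=0$ and $E[h_o\bar V]=-\Delta m+\Delta m=0$. By exchangeability, $E[h_oV_j]=0$ for each $j$.

Also $w-w'=\Delta+\Delta^2\le1-s$. Choose $c_1$, depending only on $\gamma$, so that $|w|,|w'|\le1/2$, $sm\ge\gamma$ and $4g\Delta\le1/2$. The construction of Lemma 3 then gives $P'\in\mathcal A_1$.

We have $P(W'\ne W\mid V)=\Delta$, and each value of $W$ has conditional probability at least $1/4$. Hence
$$P(Z'\ne Z\mid F,V,W)\le4\Delta.$$

Condition on $(F_i,V_i,W_i)_{i\le n}$ and on the rule's random choices. This fixes the units requested when the labels are $Z_i$. With conditional probability at least $1-4g\Delta\ge1/2$, all of those units have $Z_i'=Z_i$. On that event the rule makes the same requests and the same selection under both laws.

So the values $\pi$ and $\pi'$ of $E\pi_{\hat f}$ under $P$ and $P'$ differ by at most $1/2$. As in (7), the two regrets sum to at least
$$\frac\Delta2(\pi'+1-\pi)\ge\frac\Delta4.$$
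Together with the sampling term, this proves the lower bound. ∎
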